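\documentclass[pdflatex,sn-mathphys-num]{sn-jnl}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage[title]{appendix}
\usepackage{manyfoot}

\theoremstyle{thmstyleone}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Characterization of BKM ensemble]{Lukacs characterization of Bogoliubov-Kubo-Mori random state ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\abstract{Ensembles of random quantum states are usually defined by choosing a metric. In this work, we show that the Bogoliubov-Kubo-Mori (BKM) ensemble is determined by two independence properties, in the way that Lukacs' theorem determines the Dirichlet distribution. Let $X$ be a non-constant random positive definite complex matrix of size $m\geq2$. We prove that $X$ is a multiple of an unconstrained BKM matrix if and only if its trace is independent of the state $X/\tr X$ and the diagonal entries of $\ln X$ are mutually independent in every orthonormal basis. No unitary invariance, density, or moment condition is assumed. We also prove that no non-constant real or quaternionic positive definite matrix of size $m\geq2$ has both properties. Among finite-dimensional Euclidean Jordan algebras of rank at least two, non-constant solutions exist exactly on direct sums of complex Hermitian matrix algebras.}

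\keywords{Bogoliubov-Kubo-Mori metric; Dirichlet distribution; Lukacs theorem; modular Hamiltonian; random matrices; relative entropy}

\maketitle

\section{Introduction and main results}\label{sec:main}
Statements about typical entanglement and Bayesian estimates of an unknown state both begin with a probability measure on density matrices. The usual way to choose one is to select a metric and normalize its volume, which leads to the Hilbert-Schmidt and Bures-Hall ensembles~\cite{Hall98,ZS01}. For classical probability vectors there is a second way, which uses no geometry. By the theorem of Lukacs~\cite{Lukacs55}, if $m\geq2$ positive non-constant random variables are independent, and their sum is independent of their proportions, then they are gamma variables with a common scale. The proportions then follow a Dirichlet distribution.

For an $m\times m$ density matrix $\rho$, the negative Hessian of the von Neumann entropy $-\tr(\rho\ln\rho)$ is the Bogoliubov-Kubo-Mori (BKM) metric. Miller~\cite{Miller25} proposed its normalized volume as a random state ensemble. Sohail and Wei~\cite{SW26} embedded this ensemble, as the case $\alpha=-1/2$, in a family with a parameter $\alpha>-1$, and found the exact average entropy. The family is described by the unconstrained density
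\begin{equation}\label{eq:BKM}
g(x)=\frac{1}{C(\alpha)}\prod_{1\leq i<j\leq m}(x_i-x_j)(\ln x_i-\ln x_j)\prod_{i=1}^{m}x_i^{\alpha}\ee^{-x_i},\qquad x_1>\dots>x_m>0.
\end{equation}
We call $X=U\diag(x)U^{\dagger}$, with $U$ an independent Haar unitary, a \emph{BKM matrix}, and we call $\rho=X/\tr X$ a \emph{BKM state}.

Two facts used in~\cite{SW26} recall the classical setting. First, $\tr X$ is independent of $\rho$ and has the gamma distribution of shape
\begin{equation}\label{eq:b}
\beta=m\left(\alpha+\frac{m+1}{2}\right).
\end{equation}
Second, the normalization constant is
\begin{equation}\label{eq:C}
C(\alpha)=\Gamma^{m}(\alpha+1)\prod_{i=1}^{m}\Gamma(i),
\end{equation}
so that $\tr\ln X$ is distributed as a sum of $m$ independent logarithms of gamma variables. As shown below, the summands can be taken to be the diagonal entries of $\ln X$ in any basis. This suggests the following two conditions on a random positive definite matrix $X$:
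\begin{itemize}
\item[(I1)] the trace $R=\tr X$ is independent of the state $\rho=X/R$;
\item[(I2)] in every fixed orthonormal basis, the diagonal entries of $\ln X$ are mutually independent.
\end{itemize}
In terms of the state, they say that the modular Hamiltonian $-\ln\rho$, after an independent random shift of the zero of energy, has independent mean energies in mutually orthogonal directions. For diagonal matrices and the standard basis alone, they are the hypotheses of Lukacs. Which random matrices satisfy (I1) and (I2)?

The main result of this work, Theorem~\ref{main:t} below, is that the only non-constant ones are the multiples of BKM matrices. We first record that BKM matrices do satisfy (I2).

\begin{proposition}\label{main:p}
Let $X$ be a BKM matrix with parameter $\alpha>-1$. For every Hermitian matrix $A$ with eigenvalues $a_i>-\alpha-1$,
\begin{equation}\label{eq:p}
\EE\left[\ee^{\tr(A\ln X)}\right]=\prod_{i=1}^{m}\frac{\Gamma(\alpha+1+a_i)}{\Gamma(\alpha+1)}.
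\end{equation}
In particular, $X$ satisfies \textup{(I2)}.
\end{proposition}

Proposition~\ref{main:p} is essentially known. The matrix $\ln X$ belongs to the ergodic ensembles of Olshanski and Vershik~\cite{OV96} and to the P\'olya ensembles~\cite{KR19,FKK21}, whose transforms factorize; see in particular~\cite[Example 2.8(d) and Theorem 2.9]{FKK21}. A short proof is included in Section~\ref{sec:P1}. Our contribution is the converse, which we state for each of the three number fields of random matrix theory.

\begin{theorem}\label{main:t}
Let $m\geq2$, and let $X$ be a random positive definite Hermitian $m\times m$ matrix over $\mathbb{F}=\mathbb{R}$, $\mathbb{C}$ or $\mathbb{H}$ that is not almost surely constant.
\begin{itemize}
\item[\textup{(a)}] If $\mathbb{F}=\mathbb{C}$, then $X$ satisfies \textup{(I1)} and \textup{(I2)} if and only if, for some $c>0$ and $\alpha>-1$, the matrix $X/c$ has the law of a BKM matrix with parameter $\alpha$.
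\item[\textup{(b)}] If $\mathbb{F}=\mathbb{R}$ or $\mathbb{H}$, then $X$ does not satisfy both \textup{(I1)} and \textup{(I2)}.
\end{itemize}
\end{theorem}

Theorem~\ref{main:t} is proved in Section~\ref{sec:T1}. Unitary invariance, the existence of a density, and the logarithmic interaction in~(\ref{eq:BKM}) are all conclusions. The theorem also explains the parameter $\alpha$ of~\cite{SW26}: apart from the scale, it is the only freedom left by the two conditions. Appendix~\ref{app} extends the theorem to Euclidean Jordan algebras, where it contains Lukacs' theorem as a special case.

Neither condition can be dropped. Wishart matrices satisfy (I1), and the exponentials of Gaussian orthogonal, unitary and symplectic matrices satisfy (I2). A single basis is not enough either. If the law of a BKM matrix is reweighted by $\ee^{\tr(A\ln X)}$ with $A$ positive, diagonal and non-scalar, then (I1) still holds, and by~(\ref{eq:p}) so does (I2) in the standard basis.

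Earlier matrix versions of Lukacs' theorem concern the sum and a quotient of two independent matrices. They go back to Olkin and Rubin~\cite{OR62}, and were proved either for an invariant quotient~\cite{CL96} or under regularity conditions on the densities~\cite{BW02,Kol16}. These theorems, like the characterization through Schur complements in~\cite{GH02}, lead to the Wishart distribution, which underlies the Hilbert-Schmidt ensemble. The Wishart distribution exists over all three fields, whereas (I1) and (I2) select the complex one. We are not aware of an earlier characterization of the BKM ensemble by independence.

The BKM metric does not appear in the hypotheses. It enters the proof through the relative entropy
\begin{equation}
D(\sigma\|\rho)=\tr\left(\sigma(\ln\sigma-\ln\rho)\right).
\end{equation}
The two conditions force $\EE[\ee^{-tD(\sigma\|\rho)}]$ to factorize over the eigenspaces of $\sigma$. As $t\to\infty$, Laplace's method recovers from this average the law of $\rho$ relative to the BKM volume. The same mechanism produces Jeffreys' prior in classical statistics~\cite{CB94}, and a related argument motivates the ensemble in~\cite{Miller25}. Most of our work goes into excluding singular laws.

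The analogy with the Dirichlet distribution extends to conditioning. Fix an orthogonal decomposition $\mathbb{C}^m=W_1\oplus\dots\oplus W_r$ with $r\geq2$ and $\dim W_k=m_k\geq1$. Let $(\ln\rho)_k$ be the diagonal block of $\ln\rho$ on $W_k$, and put
\begin{equation}\label{eq:cond}
z_k=\tr\ee^{(\ln\rho)_k},\qquad\rho_k=\frac{1}{z_k}\ee^{(\ln\rho)_k}.
\end{equation}
For a state $\sigma$ supported in $W_k$, one has $D(\sigma\|\rho)=D(\sigma\|\rho_k)-\ln z_k$. Thus $\rho_k$ minimizes $D(\sigma\|\rho)$ among such states. This is the rule of conditioning used by Warmuth and Kuzmin~\cite{WK10}. Combining Proposition~\ref{main:p} with (I1) gives the joint law of all the quantities in~(\ref{eq:cond}).

\begin{corollary}\label{main:c}
Let $\rho$ be a BKM state with parameter $\alpha>-1$. Then $\rho_1,\dots,\rho_r$ and the vector $(z_1,\dots,z_r)$ are mutually independent. Each $\rho_k$ is a BKM state of dimension $m_k$ with the same parameter $\alpha$, and
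\begin{equation}\label{eq:dir}
\Big(z_1,\dots,z_r,1-\sum_{k=1}^{r}z_k\Big)\sim\mathrm{Dirichlet}\Big(\beta_1,\dots,\beta_r,\sum_{k<l}m_km_l\Big),
\end{equation}
where $\beta_k=m_k\left(\alpha+(m_k+1)/2\right)$.
\end{corollary}

The proof of Corollary~\ref{main:c} is given in Section~\ref{sec:C1}. We mention two special cases.

\medskip
$\blacktriangleright~r=m$: The diagonal state $\sigma$ that minimizes $D(\sigma\|\rho)$ has entries $z_k/z$, where $z=\sum_kz_k$. It is $\mathrm{Dirichlet}(\alpha+1,\dots,\alpha+1)$ in every basis, and so is uniform on the simplex when $\alpha=0$. It is independent of the minimum value $-\ln z$, where $z$ is a beta variable with parameters $m(\alpha+1)$ and $m(m-1)/2$.

\medskip
$\blacktriangleright~\alpha=-1/2$: Conditioning on a subspace maps the normalized BKM volume to the normalized BKM volume of that subspace.

\section{Derivation of the characterization}\label{sec:proof}
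This section contains the proofs. Section~\ref{sec:aux} fixes the notation and establishes three lemmas that do not involve (I1) or (I2). Proposition~\ref{main:p}, Theorem~\ref{main:t} and Corollary~\ref{main:c} are then proved in Sections~\ref{sec:P1},~\ref{sec:T1} and~\ref{sec:C1}.

\subsection{Technical preliminaries}\label{sec:aux}
Let $\kappa=1/2,1,2$ for $\mathbb{F}=\mathbb{R},\mathbb{C},\mathbb{H}$, respectively. For quaternions, $\tr$ denotes the real part of the trace. The real space $\HH$ of Hermitian matrices carries the inner product $\tr(AB)$, with norm $\|\cdot\|$, gradient $\nabla$ and Laplacian $\nabla^2$. The set $\DD$ of positive definite matrices of trace one has dimension $n=\dim\HH-1$.

A \emph{frame} is the list $P_1,\dots,P_m$ of projections onto the vectors of an orthonormal basis. In a given frame, a function of $A\in\HH$ is regarded as a function of $a=(a_1,\dots,a_m)$ through $A=\sum_ia_iP_i$, and $\partial_i=\partial/\partial a_i$. For $A>0$ we always write
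\begin{equation}
s=\tr A,\qquad\sigma=A/s.
\end{equation}

For an analytic real function $\phi$, the Daleckii-Krein formulas~\cite[Section V.3]{Bhatia} state that, in an eigenbasis of $A$ and at $\varepsilon=0$,
\begin{equation}\label{eq:DK}
\frac{\dd}{\dd\varepsilon}\phi(A+\varepsilon Y)_{ij}=\phi[a_i,a_j]Y_{ij},\qquad
\frac{\dd^2}{\dd\varepsilon^2}\phi(A+\varepsilon Y)_{ij}=2\sum_{l=1}^{m}\phi[a_i,a_l,a_j]Y_{il}Y_{lj},
\end{equation}
where the brackets denote divided differences. The quaternionic case follows from the complex representation of quaternions. For a function $F$ on an interval with values in $\HH$, define
\begin{equation}
[F](A)=\sum_{i=1}^{m}\tr\left(P_iF(a_i)\right).
\end{equation}
If $F=\phi Y$ with $Y\in\HH$ fixed, this is $\tr(Y\phi(A))$. By linearity, $[F](A)$ does not depend on the choice of eigenbasis, and~(\ref{eq:DK}) applies to it. For $J=(1,q)$ and $F$ analytic on $[1,q]$, we obtain in every frame
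\begin{equation}\label{eq:L1}
\int_{J^m}\|\nabla[F]\|\dd a\leq K\int_{J}\|F'\|,\qquad\int_{J^m}\left|\nabla^2[F]\right|\dd a\leq K\int_{J}\|F''\|,
\end{equation}
with $K$ depending only on $q$ and $\HH$. Indeed, a divided difference is, up to a constant, an average of the corresponding derivative over convex combinations of the $a_i$. When $a$ is uniform on $J^m$, each such combination has density at most $m/(q-1)$, since one of its weights is at least $1/m$.

Let $\dd V$ be the Riemannian volume on $\DD$ of the BKM metric, the Hessian of $\tr(\rho\ln\rho)$. Denote the eigenvalues of $\rho$ by $\lambda_1>\dots>\lambda_m$. By~(\ref{eq:DK}), the determinant of the metric is proportional to $\prod_i\lambda_i^{-1}\prod_{i<j}(\ln[\lambda_i,\lambda_j])^{2\kappa}$. The Jacobian of diagonalization is proportional to $\prod_{i<j}(\lambda_i-\lambda_j)^{2\kappa}$, and hence
\begin{equation}\label{eq:V}
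\dd V\propto\Delta(\lambda)^{\kappa}\prod_{i=1}^{m}\lambda_i^{-1/2}\dd\lambda\dd U,\qquad\Delta(x)=\prod_{i<j}(x_i-x_j)(\ln x_i-\ln x_j).
\end{equation}
Here $\dd\lambda$ is Lebesgue measure on the ordered simplex and $\dd U$ is the Haar probability measure of the unitary group over $\mathbb{F}$. The first lemma recovers a measure on $\DD$ from averages of $\ee^{-tD}$.

\begin{lemma}\label{l:lap}
For $\sigma,\rho\in\DD$,
\begin{equation}\label{eq:D}
\frac12\|\sigma-\rho\|^2\leq D(\sigma\|\rho)\leq\frac12\|\ln\sigma-\ln\rho\|^2.
\end{equation}
For every probability measure $\mu$ on $\DD$ and every continuous $\varphi$ with compact support in $\DD$,
\begin{equation}\label{eq:lap}
\lim_{t\to\infty}\left(\frac{t}{2\pi}\right)^{n/2}\int_{\DD}\varphi(\sigma)\left(\int_{\DD}\ee^{-tD(\sigma\|\rho)}\dd\mu(\rho)\right)\dd V(\sigma)=\int_{\DD}\varphi\dd\mu.
\end{equation}
\end{lemma}

\begin{proof}
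The relative entropy is the remainder in the first-order Taylor expansion of $\tr(\sigma\ln\sigma)$ about $\rho$. It is also the remainder in the first-order expansion of $\tr\ee^{H}$ about $H=\ln\sigma$, evaluated at $H=\ln\rho$. By~(\ref{eq:DK}), the Hessian of the former function is at least the identity on $\DD$, and that of the latter is at most the identity on the convex set $H\leq0$. This gives~(\ref{eq:D}).

In~(\ref{eq:lap}), integrate first over $\sigma=\rho+Y/\sqrt{t}$ with $Y$ traceless. The exponent $tD(\sigma\|\rho)$ is at least $\|Y\|^2/2$ and converges to half the squared BKM norm of $Y$ at $\rho$. The density of $V$ is bounded on the support of $\varphi$. Therefore the normalized integral over $\sigma$ is bounded uniformly in $t$ and $\rho$, and tends to $\varphi(\rho)$. Dominated convergence in $\rho$ finishes the proof.
\end{proof}

Let $J\subset(0,\infty)$ be an open interval. We call a function or distribution $u$ on $J^m$ \emph{split} if
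\begin{equation}\label{eq:split}
u(a)=\sum_{i=1}^{m}\phi_i(a_i)+\phi_0(s),\qquad s=a_1+\dots+a_m,
\end{equation}
for some distributions $\phi_0,\dots,\phi_m$ of one variable. Let $\mathcal{E}=\sum_ia_i\partial_i$. Part (ii) of the next lemma is a form of the Olkin-Baker functional equation~\cite{Baker76}, which is used in proofs of Lukacs' theorem for densities.

\begin{lemma}\label{l:split}
Let $m\geq2$. In the following, $\theta$ and $c_i$ denote real constants.
\begin{itemize}
\item[\textup{(i)}] A distribution $u$ is split if and only if all $\partial_i\partial_ju$ with $i\neq j$ coincide and are annihilated by every $\partial_k-\partial_l$. In particular, limits of split distributions are split.
\item[\textup{(ii)}] If $u$ is split and $\mathcal{E}u$ is constant, then $a\phi_i'(a)=\theta a+c_i$ for $i\geq1$, and $u=\sum_{i\geq1}c_i\ln a_i+c_0\ln s+\mathrm{const}$.
\item[\textup{(iii)}] If $u$ is split and $\mathcal{E}u=u$, then $u=\theta\sum_ia_i\ln(a_i/s)+\sum_ic_ia_i$.
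\item[\textup{(iv)}] Let $J$ be bounded, and let $u_t$ be a sequence of split functions with continuous components $\phi_{i,t}$. Suppose that $u_t\to0$ in $L^1(J^m)$ and that the $\phi_{i,t}$, $i\geq1$, are bounded in $L^1(J)$. Then, along a subsequence, $\phi_{i,t}(a)\to\theta a+c_i$ in $L^1(J)$ for all $i\geq1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The conditions are clearly necessary. Conversely, since the level sets of $s$ in $J^m$ are convex, they imply that the mixed derivatives equal $\phi_0''(s)$ for some distribution $\phi_0$. Then $u-\phi_0(s)$ has no mixed derivatives, and is a sum of distributions of one variable.

(ii), (iii) If an expression~(\ref{eq:split}) vanishes, applying $\partial_i-\partial_j$ gives $\phi_i'(a_i)=\phi_j'(a_j)$. Hence $\phi_1,\dots,\phi_m$ are affine with a common slope $\theta$, and $\phi_0$ is affine with slope $-\theta$. Apply this to $\mathcal{E}u-\mathrm{const}$ and to $\mathcal{E}u-u$, whose components are $a\phi_i'$ and $a\phi_i'-\phi_i$ up to constants. Integrating the resulting first-order equations gives the two statements.

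(iv) After an affine change of variable, take $J=(0,1)$. For $0<\eta\leq1/2$, put $\delta_\eta\phi(a)=\phi(a+\eta)-\phi(a)$. Shifting $a_i$ by $\eta$ and shifting $a_j$ by $\eta$ have the same effect on $s$. Thus, for $i\neq j$,
\begin{equation}\label{eq:shift}
\int_0^{1-\eta}\!\!\int_0^{1-\eta}\left|\delta_\eta\phi_{i,t}(a)-\delta_\eta\phi_{j,t}(b)\right|\dd a\dd b\leq2\|u_t\|_{L^1}.
\end{equation}
Let $\chi$ be a smooth probability density supported in $(0,1/2)$. Moving the difference onto $\chi$ gives $|\int\chi\,\delta_\eta\phi_{j,t}|\leq\eta\|\chi'\|_\infty\|\phi_{j,t}\|_{L^1}$. Averaging over $b$ with the weight $\chi$ therefore yields
\begin{equation}
\int_0^{1-\eta}|\delta_\eta\phi_{i,t}|\leq K\left(\eta+\|u_t\|_{L^1}\right).
\end{equation}
Translation is continuous in $L^1$ for each single $t$, so the left side tends to zero with $\eta$ uniformly in $t$. For a bounded sequence in $L^1(0,1)$, this is the Kolmogorov-Riesz criterion for relative compactness~\cite[Theorem 1]{Simon87}. By~(\ref{eq:shift}), subsequential limits satisfy $\delta_\eta\phi_i(a)=\delta_\eta\phi_j(b)$ almost everywhere. Hence $\phi_i'(a)=\phi_j'(b)$ as distributions, which proves (iv).
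\end{proof}

For $A>0$, we extend the normalization constant~(\ref{eq:C}) to the integral
\begin{equation}\label{eq:Z}
Z(A)=\int\!\!\int_{x_1>\dots>x_m>0}\Delta(x)^{\kappa}\prod_{i=1}^{m}x_i^{(U^\dagger AU)_{ii}-1}\ee^{-x_i}\dd x\dd U.
\end{equation}
It is finite, and it is a Laplace transform in the variable $U\diag(\ln x)U^\dagger$. Hence $\ln Z$ is analytic and convex. Integrating out the trace and using~(\ref{eq:V}), we find
\begin{equation}\label{eq:ZV}
\int_{\DD}\ee^{\tr((A-I/2)\ln\rho)}\dd V(\rho)\propto\frac{Z(A)}{\Gamma\left(\tr A+\kappa m(m-1)/2\right)},
\end{equation}
with a constant of proportionality that does not depend on $A$. The last lemma is where the three fields differ.

\begin{lemma}\label{l:field}
Let $m\geq2$. If $\ln Z(\diag(a))$ is split on $(q,\infty)^m$ for some $q>0$, then $\kappa=1$.
\end{lemma}

\begin{proof}
By analyticity and Lemma~\ref{l:split}(i), $\ln Z$ is split on $(0,\infty)^m$. We examine $Z(\varepsilon A)$ as $\varepsilon\to0$. Put $\nu=\kappa(m-1)+1$. The region $x_m\geq1$ contributes a bounded amount to $Z(\varepsilon A)$. In the remaining region, substitute $x_m=\ee^{-y/\varepsilon}$ with $y>0$, and write $x'=(x_1,\dots,x_{m-1})$ and $A_i=(U^\dagger AU)_{ii}$. The integrand of $\varepsilon^\nu Z(\varepsilon A)$ with respect to $\dd x'\dd y\dd U$ becomes
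\begin{equation}
\ee^{-A_my-x_m}\Delta(x')^\kappa\prod_{i<m}(x_i-x_m)^\kappa(y+\varepsilon\ln x_i)^\kappa x_i^{\varepsilon A_i-1}\ee^{-x_i}
\end{equation}
on the set $x_m<x_{m-1}$. For $\varepsilon\leq1$, it is bounded by the integrable function
\begin{equation}
\ee^{-y\min_ia_i}\Delta(x')^\kappa\prod_{i<m}x_i^{\kappa-1}(y+|\ln x_i|)^\kappa(1+x_i)^{\|A\|}\ee^{-x_i}.
\end{equation}
It converges to $y^{\nu-1}\ee^{-A_my}$ times a positive function of $x'$ that does not depend on $A$. Consequently, $\varepsilon^\nu Z(\varepsilon\diag(a))$ converges to a positive multiple of
\begin{equation}\label{eq:Om}
\Omega(a)=\EE\Big[\Big(\sum_{i=1}^{m}a_ip_i\Big)^{-\nu}\Big],
\end{equation}
where the variables $p_i=|U_{im}|^2$ are $\mathrm{Dirichlet}(\kappa,\dots,\kappa)$. By convexity, the logarithms converge locally uniformly. Thus $\ln\Omega$ is split, and $\mathcal{E}\ln\Omega=-\nu$. Lemma~\ref{l:split}(ii) gives $\Omega\propto s^{c_0}\prod_ia_i^{c_i}$.

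The variable $1-p_1$ has the beta distribution with parameters $\nu-1$ and $\kappa$. It follows that $\Omega(a_1,1,\dots,1)$ is of exact order $1/a_1$ as $a_1\to0$. By symmetry, $c_i=-1$ for all $i\geq1$. Now take $a_i=1+v_i$ with $\sum_iv_i=0$, so that $\Omega=\prod_i(1+v_i)^{-1}$. Since
\begin{equation}
\EE\Big[\Big(\sum_iv_ip_i\Big)^2\Big]=\frac{\sum_iv_i^2}{m(m\kappa+1)},
\end{equation}
comparison of the second-order terms with those of~(\ref{eq:Om}) gives
\begin{equation}
0=\nu(\nu+1)-m(m\kappa+1)=(\kappa-1)\left((m-1)^2\kappa+m-2\right).
\end{equation}
The last factor is positive, so $\kappa=1$.
\end{proof}

\subsection{Proof of Proposition~\ref{main:p}}\label{sec:P1}
\begin{proof}
Let $\kappa=1$, and let $A>0$ have distinct eigenvalues. The Harish-Chandra-Itzykson-Zuber formula~\cite{Forrester} reads
\begin{equation}
\int\prod_{i=1}^{m}x_i^{(U^\dagger AU)_{ii}}\dd U=\prod_{i=1}^{m}\Gamma(i)\,\frac{\det\left(x_j^{a_i}\right)}{\prod_{i<j}(a_i-a_j)(\ln x_i-\ln x_j)}.
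\end{equation}
Its denominator cancels the logarithmic factors in~(\ref{eq:Z}). Andr\'eief's identity~\cite{Forrester} then gives
\begin{equation}\label{eq:ZG}
Z(A)=\prod_{i=1}^{m}\Gamma(i)\,\frac{\det\left(\Gamma(a_i+m-j)\right)_{i,j=1}^{m}}{\prod_{i<j}(a_i-a_j)}=\prod_{i=1}^{m}\Gamma(i)\Gamma(a_i),
\end{equation}
because $\Gamma(a+m-j)/\Gamma(a)$ is a monic polynomial of degree $m-j$. By continuity,~(\ref{eq:ZG}) holds for all $A>0$. The left side of~(\ref{eq:p}) equals $Z(A+(\alpha+1)I)/Z((\alpha+1)I)$, which proves the formula. Taking $A$ diagonal in a given basis shows that the joint moment generating function of the diagonal entries of $\ln X$ factorizes near the origin. This is (I2).
\end{proof}

\subsection{Proof of Theorem~\ref{main:t}}\label{sec:T1}
\begin{proof}
A BKM matrix satisfies (I1), because~(\ref{eq:BKM}) is a homogeneous function times $\ee^{-R}$. It satisfies (I2) by Proposition~\ref{main:p}. Both conditions are preserved under multiplication by a positive constant.

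For the converse, let $X$ be a non-constant matrix over $\mathbb{F}$ satisfying (I1) and (I2), and let $\mu$ be the law of $\rho$. Steps 1 to 4 show that
\begin{equation}\label{eq:goal}
\dd\mu(\rho)\propto\ee^{\tr(L\ln\rho)}\dd V(\rho)\quad\text{for some }L\in\HH.
\end{equation}
Step 5 determines $\mathbb{F}$, $L$ and the law of $R$.

\medskip\noindent\emph{Step 1: The Laplace transform.}
Choose $\delta\in(0,1)$ with $\mathbb{P}(\rho\geq\delta I)\geq1/2$. The diagonal entries of $\ln X$ never exceed $\ln R$, and they are at least $\ln(\delta R)$ when $\rho\geq\delta I$. By (I1) and (I2),
\begin{equation}
\frac12\mathbb{P}(R>y/\delta)\leq\mathbb{P}\left((\ln X)_{11}>\ln y,\ (\ln X)_{22}>\ln y\right)\leq\mathbb{P}(R>y)^2.
\end{equation}
If $y$ is so large that $2\mathbb{P}(R>y)\leq1/2$, iteration gives $2\mathbb{P}(R>y\delta^{-j})\leq2^{-2^j}$. Hence $\Lambda(s)=\ln\EE[R^s]$ is finite for all $s\geq0$.

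For $A\geq0$, define
\begin{equation}
M(A)=\EE\left[\ee^{\tr(A\ln X)}\right],\qquad N(A)=\EE\left[\ee^{\tr(A\ln\rho)}\right]\leq1.
\end{equation}
The two conditions give
\begin{equation}\label{eq:MN}
\ln N(A)+\Lambda(s)=\ln M(A)=\sum_{i=1}^{m}\ln M(a_iP_i).
\end{equation}
The functions $\ln M$ and $\ln N$ are convex and analytic on $A>0$, and $\ln N$ is split in every frame. Put $\Psi(a)=\int_1^a(\nabla\ln M)(bI)\dd b\in\HH$. Every rank-one projection $P$ belongs to a frame, so differentiating~(\ref{eq:MN}) at $A=aI$ shows that $\frac{\dd}{\dd a}\ln M(aP)=\tr(P\Psi'(a))$. Therefore
\begin{equation}\label{eq:Psi}
\ln M(A)=\ln M(I)+[\Psi](A),\qquad\Psi''(a)\geq0,
\end{equation}
where the inequality follows from the convexity of $\ln M(aP)$ in $a$. This representation is analogous to that of orthogonally additive polynomials~\cite{PPV08}.

\medskip\noindent\emph{Step 2: The support of $\mu$.}
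For $A>0$, let
\begin{equation}\label{eq:h}
h(A)=\lim_{t\to\infty}\frac1t\ln N(tA)=\max_{\rho\in\operatorname{supp}\mu}\tr(A\ln\rho),
\end{equation}
where the support is taken in $\DD$. The maximum is attained at some $\rho_A$, since $\tr(A\ln\rho)\to-\infty$ at the boundary of $\DD$. The matrix $\ln\rho_A$ is a subgradient of $h$ at $A$.

By convexity, the convergence in~(\ref{eq:h}) is locally uniform. Thus $h$ is split in every frame, and it is homogeneous of degree one. By Lemma~\ref{l:split}(iii), in each frame
\begin{equation}
h(A)=\theta\tr(A\ln\sigma)+\sum_{i=1}^{m}c_ia_i.
\end{equation}
The constant $\theta$ does not depend on the frame, because $-\theta/s=\partial_1\partial_2h$ is the distributional limit of $-t\Lambda''(ts)$. The subgradient property at $A=I$ gives $c_i=\tr(P_iY)$ with $Y=\ln\rho_I+\theta(\ln m)I$. Hence $h(A)=\theta\tr(A\ln\sigma)+\tr(AY)$ for all $A>0$. This function is smooth, so
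\begin{equation}\label{eq:rA}
\ln\rho_A=\nabla h(A)=\theta\ln\sigma+Y.
\end{equation}

Suppose that $\theta=0$. For $\rho\in\operatorname{supp}\mu$, the choice $A=\rho$ in~(\ref{eq:h}) gives $D(\rho\|\rho_I)\leq0$, so $\rho=\rho_I$. Every diagonal entry of $\ln X$ is then $\ln R$ plus a constant. By (I2), $R$ is independent of itself, and $X$ is constant, contrary to our assumption.

Thus $\theta\neq0$. Let $y_i$ be the eigenvalues of $Y$. For $\sigma$ commuting with $Y$, the condition $\tr\rho_A=1$ becomes $\sum_i\sigma_i^\theta\ee^{y_i}=1$ on the open simplex. The behavior at the vertices gives $\theta>0$ and $Y=0$, and the center gives $\theta=1$. We conclude that $\rho_A=\sigma$, so $\mu$ has full support in $\DD$.

Now define
\begin{equation}\label{eq:w}
w_t(A)=\ln N(tA)-t\tr(A\ln\sigma)=\ln\int_{\DD}\ee^{-tsD(\sigma\|\rho)}\dd\mu(\rho).
\end{equation}
When differentiable convex functions converge on an open convex set to a differentiable limit, their gradients converge locally uniformly~\cite[Theorem 25.7]{Rockafellar}. Hence
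\begin{equation}\label{eq:grad}
t^{-1}\nabla w_t\to0\quad\text{locally uniformly on }A>0.
\end{equation}
In particular, $\tr(P_1\Psi'(ta_1))-\Lambda'(ts)\to\ln(a_1/s)$. Compare two matrices of equal trace with $a_1=q$ and $a_1=1$, and then sum over the projections of a frame. This gives, for every $q>1$,
\begin{equation}\label{eq:inc}
\tr\left(\Psi'(qt)-\Psi'(t)\right)\to m\ln q.
\end{equation}

\medskip\noindent\emph{Step 3: A uniform bound.}
Fix $q>1$ and $J=(1,q)$, and let $t$ run through the positive integers. Constants $K$ may change from line to line, but do not depend on $t$. Put
\begin{equation}
F_t(a)=\Psi(ta)-\Psi(t)-\left(ta\ln a+\theta_t(a-1)\right)I,
\end{equation}
where the number $\theta_t$ is chosen so that $\tr F_t(q)=0$. Note that $F_t(1)=0$. By~(\ref{eq:MN}) and~(\ref{eq:Psi}),
\begin{equation}\label{eq:wF}
w_t(A)=[F_t](A)-G_t(s)
\end{equation}
for a smooth scalar function $G_t$. We claim that the total variations
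\begin{equation}
\omega_t=\int_J\|F_t'(a)\|\dd a
\end{equation}
are bounded.

We first estimate the radial derivative of $w_t$. Let $\EE_{tA}$ denote expectation under $\mu$ reweighted by $\ee^{t\tr(A\ln\rho)}/N(tA)$. By~(\ref{eq:w}),
\begin{equation}
u_t(A):=-\tr(A\nabla w_t(A))=ts\,\EE_{tA}\left[D(\sigma\|\rho)\right]\geq0.
\end{equation}
Under this law, $\ln\rho$ has mean $\ln\sigma+t^{-1}\nabla w_t(A)$. Its total variance is $(\nabla^2\ln N)(tA)$, which is at most $(\nabla^2\ln M)(tA)$ because $\Lambda$ is convex. The upper bound in~(\ref{eq:D}) therefore gives
\begin{equation}\label{eq:key}
u_t(A)\leq\frac{s}{2}\left(\frac1t\|\nabla w_t(A)\|^2+t\,(\nabla^2\ln M)(tA)\right).
\end{equation}

We integrate~(\ref{eq:key}) over $J^m$ in an arbitrary frame. For the second term, apply~(\ref{eq:L1}) to $F(a)=\Psi(ta)/t$. Since $\Psi''\geq0$, we have $\|\Psi''\|\leq\tr\Psi''$, and the integral is bounded by~(\ref{eq:inc}). For the first term,~(\ref{eq:wF}) gives
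\begin{equation}\label{eq:u}
u_t=sG_t'(s)-\tr(A\nabla[F_t])=sG_t'(s)-\sum_{i=1}^{m}a_i\tr\left(P_iF_t'(a_i)\right).
\end{equation}
Eliminating $G_t'$ from $\nabla w_t=\nabla[F_t]-G_t'(s)I$ shows that $\|\nabla w_t\|\leq K(\|\nabla[F_t]\|+u_t)$ on $J^m$. Let $\varepsilon_t$ be the maximum of $t^{-1}\|\nabla w_t\|$ on $I\leq A\leq qI$, which tends to zero by~(\ref{eq:grad}). Using~(\ref{eq:L1}) again, we obtain $\int u_t\leq K\varepsilon_t(\omega_t+\int u_t)+K$. Thus, for large $t$,
\begin{equation}\label{eq:ub}
\int_{J^m}u_t\dd a\leq K(\varepsilon_t\omega_t+1).
\end{equation}

Suppose now that $\omega_t\to\infty$ along a subsequence. By~(\ref{eq:u}) and~(\ref{eq:ub}), Lemma~\ref{l:split}(iv) applies to $u_t/\omega_t$ in every frame. Apply it to finitely many frames whose projections span $\HH$. Along a further subsequence,
\begin{equation}\label{eq:blow}
aF_t'(a)/\omega_t\to\Theta a+L\quad\text{in }L^1(J)
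\end{equation}
for some $\Theta,L\in\HH$. The same lemma in an eigenframe of $\Theta$ shows that $\Theta$ is scalar. Integrating~(\ref{eq:blow}), we see that $F_t/\omega_t\to\Theta(a-1)+L\ln a$ uniformly on $[1,q]$.

For $m<s<qm$, the set $\DD_s=\{\sigma\in\DD:I<s\sigma<qI\}$ is an open neighborhood of $I/m$. Fix such an $s$. Uniformly on $\DD_s$,
\begin{equation}\label{eq:blow2}
\frac{w_t(s\sigma)+G_t(s)}{\omega_t}\to\tr(L\ln\sigma)+\mathrm{const}.
\end{equation}
We use the elementary fact that
\begin{equation}\label{eq:fact}
\tr(L\ln\sigma)\text{ is constant near }I/m\text{ only if }L=0.
\end{equation}
Indeed, if $l_i$ are the eigenvalues of $L$, constancy on the states commuting with $L$ forces $l_i/\sigma_i=l_j/\sigma_j$ on an open subset of the simplex.

If $L\neq0$, we can therefore choose continuous $\varphi_1,\varphi_2\geq0$, nonzero and compactly supported in $\DD_s$, such that the minimum of $\tr(L\ln\sigma)$ on the support of $\varphi_1$ exceeds its maximum on the support of $\varphi_2$. By~(\ref{eq:blow2}),
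\begin{equation}
\frac{\int\varphi_1(\sigma)\ee^{w_t(s\sigma)}\dd V(\sigma)}{\int\varphi_2(\sigma)\ee^{w_t(s\sigma)}\dd V(\sigma)}\to\infty.
\end{equation}
By Lemma~\ref{l:lap}, however, this ratio tends to $\int\varphi_1\dd\mu/\int\varphi_2\dd\mu$, which is finite because $\mu$ has full support. Hence $L=0$. The normalization $\tr F_t(q)=0$ then gives $\Theta=0$, so~(\ref{eq:blow}) contradicts $\int_J\|F_t'\|/\omega_t=1$. This proves that $\omega_t$ is bounded.

\medskip\noindent\emph{Step 4: The density of $\mu$.}
By Helly's selection theorem, a subsequence of $F_t$ converges pointwise and boundedly on $J$ to a function $F$. For each $s\in(m,qm)$, Lemma~\ref{l:lap} and~(\ref{eq:wF}) give
\begin{equation}
\left(\frac{ts}{2\pi}\right)^{n/2}\ee^{-G_t(s)}\int\varphi(\sigma)\ee^{[F_t](s\sigma)}\dd V(\sigma)\to\int\varphi\dd\mu
\end{equation}
for all continuous $\varphi$ compactly supported in $\DD_s$. The integral on the left converges by bounded convergence. Since $\mu$ has full support, the prefactor converges to a positive finite number $\ee^{-G(s)}$, and
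\begin{equation}\label{eq:dens}
\dd\mu(\sigma)=\ee^{[F](s\sigma)-G(s)}\dd V(\sigma)\quad\text{on }\DD_s.
\end{equation}
Testing with a function supported near $I/m$ shows that $G$ is measurable and locally bounded.

Thus $\mu$ has a positive density $p$ with respect to $V$ on $\bigcup_s\DD_s$, which is the set of states with $\lambda_1<q\lambda_m$. By Fubini's theorem, $[F](A)-G(s)=\ln p(A/s)$ for almost every $A$ with $I<A<qI$. In almost every frame, the left side is therefore a split function annihilated by $\mathcal{E}$. The projections of these frames span $\HH$, so Lemma~\ref{l:split}(ii) gives $aF'(a)=\Theta a+L$ as distributions, for some $\Theta,L\in\HH$. The diagonal entries of $\Theta$ are equal in almost every frame, and hence in every frame, so $\Theta$ is scalar.

It follows that $[F](A)$ equals $\tr(L\ln\sigma)$ plus a function of $s$, almost everywhere. By~(\ref{eq:dens}), the relation~(\ref{eq:goal}) holds on $\DD_s$ for almost every $s$. These sets all contain a neighborhood of $I/m$, so the constants of proportionality agree. They also cover the set $\lambda_1<q\lambda_m$. By~(\ref{eq:fact}), neither $L$ nor the constant depends on $q$. Letting $q\to\infty$ proves~(\ref{eq:goal}) on $\DD$.

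\medskip\noindent\emph{Step 5: The field and the parameters.}
Put $B=L+I/2$. By~(\ref{eq:goal}) and~(\ref{eq:ZV}),
\begin{equation}\label{eq:NZ}
N(A)\propto\frac{Z(B+A)}{\Gamma\left(s+\tr B+\kappa m(m-1)/2\right)}\qquad\text{for }A\geq0,\ B+A>0.
\end{equation}
Since $\ln N$ is split in an eigenframe of $B$, the function $\ln Z(\diag(a))$ is split on $(q,\infty)^m$ for large $q$. Lemma~\ref{l:field} gives $\kappa=1$, which proves part (b).

For $\mathbb{F}=\mathbb{C}$, the function $Z$ is given by~(\ref{eq:ZG}). If $B$ had an eigenvalue $\leq0$, we could let one eigenvalue of $B+A$ decrease to zero while keeping the others fixed and $A\geq0$. Then~(\ref{eq:NZ}) would contradict $N\leq1$. Hence $B>0$. With $\beta=\tr B+m(m-1)/2$, we now have
\begin{equation}\label{eq:MG}
\ln M(A)=\tr\ln\Gamma(B+A)+\Lambda(s)-\ln\Gamma(\beta+s)+\mathrm{const}.
\end{equation}

By~(\ref{eq:MN}), the mixed derivatives of~(\ref{eq:MG}) vanish in every frame. In an eigenframe of $B$, the first term has no mixed derivatives. So $\Lambda(s)-\ln\Gamma(\beta+s)$ is affine, that is, $\EE[R^s]=c^s\Gamma(\beta+s)/\Gamma(\beta)$ for some $c>0$. Thus $R/c$ has the gamma distribution of shape $\beta$.

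Finally, let $e_i,e_j$ be orthonormal eigenvectors of $B$ with eigenvalues $b_i,b_j$. Take a frame containing the projections onto $(e_i\pm e_j)/\sqrt2$. Compute the mixed derivative of~(\ref{eq:MG}) along these two projections by~(\ref{eq:DK}), and let $A\to0$. The result is
\begin{equation}
\frac{\psi_1(b_i)+\psi_1(b_j)}{4}-\frac12\int_0^1\psi_1\left(yb_i+(1-y)b_j\right)\dd y=0,
\end{equation}
where $\psi_1=(\ln\Gamma)''$ is the trigamma function. Since $\psi_1$ is strictly convex, $b_i=b_j$. Hence $B=(\alpha+1)I$ with $\alpha>-1$. By~(\ref{eq:V}) and~(\ref{eq:goal}), $\rho$ is a BKM state with parameter $\alpha$, and $\beta$ agrees with~(\ref{eq:b}). Together with (I1), this shows that $X/c$ has the law of a BKM matrix, and part (a) follows.
\end{proof}

\subsection{Proof of Corollary~\ref{main:c}}\label{sec:C1}
\begin{proof}
Write $\rho=X/R$ with $X$ a BKM matrix, and put $X_k=\ee^{(\ln X)_k}=Rz_k\rho_k$. For block diagonal $A$, the right side of~(\ref{eq:p}) is the product of the same expressions for the blocks. Hence the $X_k$ are independent BKM matrices of sizes $m_k$ with parameter $\alpha$. It follows that the $2r$ variables $Rz_k$ and $\rho_k$ are mutually independent, that $\rho_k$ is a BKM state, and that $Rz_k$ is a gamma variable of shape $\beta_k$.

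On the other hand, the $z_k$ and $\rho_k$ are functions of $\rho$, so they are jointly independent of $R$. For integers $l_k\geq0$ with sum $l$ and bounded measurable $\varphi_k$, dividing by $\EE[R^l]$ gives
\begin{equation}
\EE\Big[\prod_{k=1}^{r}z_k^{l_k}\varphi_k(\rho_k)\Big]=\frac{\Gamma(\beta)}{\Gamma(\beta+l)}\prod_{k=1}^{r}\frac{\Gamma(\beta_k+l_k)}{\Gamma(\beta_k)}\,\EE\left[\varphi_k(\rho_k)\right].
\end{equation}
Since $\beta-\sum_k\beta_k=\sum_{j<k}m_jm_k$, the gamma factors are the moments of the distribution~(\ref{eq:dir}). The $z_k$ are bounded, so these identities determine the joint law.
\end{proof}

\begin{appendices}
\section{Other state spaces}\label{app}
Probability vectors and density matrices are both states of a finite-dimensional Euclidean Jordan algebra, the setting of the Wishart characterizations in~\cite{CL96,Kol16}. Such an algebra is a direct sum of simple ones. These are the Hermitian matrices over $\mathbb{R}$, $\mathbb{C}$ and $\mathbb{H}$, the spin factors, and the $3\times3$ Hermitian octonionic matrices~\cite{FK}. In this appendix, $\tr$ is the Jordan trace and a frame is a Jordan frame. Condition (I2) means that the variables $\tr(P_i\ln X)$ are mutually independent for every frame.

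\begin{theorem}\label{main:j}
Let $\HH$ be a finite-dimensional Euclidean Jordan algebra of rank $m\geq2$, and let $X$ be a non-constant random element of its open positive cone. Then $X$ satisfies \textup{(I1)} and \textup{(I2)} if and only if both of the following hold.
\begin{itemize}
\item[\textup{(a)}] $\HH$ is isomorphic to a direct sum of algebras of complex Hermitian matrices of sizes $m_1,\dots,m_r\geq1$.
\item[\textup{(b)}] For some $c>0$, the components of $X/c$ are independent BKM matrices with parameters $\alpha_1,\dots,\alpha_r>-1$.
\end{itemize}
\end{theorem}

A BKM matrix of size one is a gamma variable. The case $m_1=\dots=m_r=1$ is therefore the theorem of Lukacs.

\begin{proof}
A frame of $\HH$ is a union of frames of its simple summands, so sufficiency follows as in Section~\ref{sec:T1}. For necessity, we use the spectral theorem and the self-duality of the cone~\cite[Chapter III]{FK}. Apart from these, the matrix structure entered Section~\ref{sec:aux} and Steps 1 to 4 in three places, which we now check.

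\emph{Derivatives.} A frame gives the orthogonal Peirce decomposition of $\HH$ into the lines $\mathbb{R}P_i$ and subspaces $\HH_{ij}$, $i<j$~\cite[Chapter IV]{FK}. A nonzero $Y\in\HH_{ij}$ satisfies $Y^2=\frac12\|Y\|^2(P_i+P_j)$. Together with the frame, it spans a subalgebra isomorphic to the sum of $\mathbb{R}^{m-2}$ and the real symmetric $2\times2$ matrices. Thus~(\ref{eq:DK}) holds along each vector of an orthonormal basis adapted to the decomposition. This gives the first derivative of $\phi(A)$, and hence the Hessian of $\tr\phi(A)$. It also gives the bounds~(\ref{eq:L1}) on the gradient and the Laplacian.

\emph{Polar coordinates.} Within a simple summand of rank at least two, the spaces $\HH_{ij}$ have a common dimension $2\kappa>0$. Between different summands they vanish. In each summand, the Jacobian of diagonalization is proportional to $\prod_{i<j}(x_i-x_j)^{2\kappa}$~\cite[Theorem VI.2.3]{FK}, with $\dd U$ the Haar measure of the connected automorphism group. Hence~(\ref{eq:V}) holds with one factor $\Delta^\kappa$ for each summand. The function $Z$ is the product of the functions $Z_k$ of the summands, and $\kappa m(m-1)/2$ in~(\ref{eq:ZV}) becomes the sum of the corresponding terms.

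\emph{Dirichlet weights.} In a simple summand of rank at least two, let $P$ be a uniformly random primitive idempotent. Then $p_i=\tr(P_iP)$ is $\mathrm{Dirichlet}(\kappa,\dots,\kappa)$, as required in~(\ref{eq:Om}). Indeed, the Wishart law with Laplace transform $\det(I+A)^{-\kappa}$ is invariant and concentrated on elements of rank one~\cite[Chapter VII]{FK}, and its diagonal entries are independent gamma variables of shape $\kappa$.

Steps 1 to 4 now apply to $\HH$ and give~(\ref{eq:goal}). As in Step 5, $\ln Z$ is split for large arguments. Fixing the variables of all other summands shows that each $\ln Z_k$ is split. The proof of Lemma~\ref{l:field} is valid for every $\kappa>0$, so each summand of rank at least two has $\kappa=1$. By the classification, it is an algebra of complex Hermitian matrices. This proves (a).

The rest of Step 5 shows that $B>0$ and that $R/c$ is a gamma variable of shape $\tr B+\sum_km_k(m_k-1)/2$. Its last argument applies to any two eigenvectors in the same summand, so $B$ is a scalar $\alpha_k+1$ on the $k$-th summand. By (I1), the law of $X/c$ is then proportional to the integrand of $Z(B)=\prod_kZ_k((\alpha_k+1)I)$, which is (b).
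\end{proof}
\end{appendices}

\end{document}
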